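\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{A series test for the strong consistency of change-point criteria in bounded count time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{14.5truecm}
{\bf Abstract}~~The number of change-points in a bounded count time series is often estimated by penalized likelihood, subject to a minimum segment length $h_n$. This article determines which penalties and minimum lengths give a strongly consistent estimator. We consider regular $d$-parameter Markov models with finite range, positive transition probabilities and compact parameter space, such as the binomial autoregressive (BAR(1)) model. The changes are fixed in number, size and relative position. For penalties that are linear in the number of change-points and in the logarithms of the segment lengths, and under monotonicity and growth conditions on the tuning, strong consistency holds if and only if
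$\sum_n x_n^{d/2+1}e^{-x_n}/g_n<\infty$.
Here $g_n=\max(h_n,\log n)$ and $x_n$ is the penalty for splitting off a segment of length $g_n$. With a constant minimum length, the minimum description length (MDL) criterion is consistent in probability but almost surely overestimates infinitely often. For the BAR(1) model and $h_n=(\log n)^a$, it is strongly consistent exactly when $a>3/2$. With a constant minimum length and a general code length for a location, it is strongly consistent exactly when that code length satisfies Kraft's summability condition.
\\~\\
$\mathbf{Keywords:}$ BAR(1) model $\cdot$ Change-point $\cdot$ Minimum description length $\cdot$ Strong consistency $\cdot$ Integral test
\end{minipage}
\end{center}

\section{Introduction}
Counts with a known upper bound $N$ arise whenever one records how many of $N$ units are in a given state. The standard time series model for such data is due to McKenzie (1985).

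\begin{definition}\label{def:bar}
Let $0<p<1$ and $\max\{-p/(1-p),-(1-p)/p\}<\rho<1$, and put $\beta=p(1-\rho)$ and $\alpha=\beta+\rho$. The BAR(1) process is the Markov chain on $\{0,\dots,N\}$ given by
\[
X_t=\alpha\circ X_{t-1}+\beta\circ(N-X_{t-1}),
\]
where, given the past, the two terms are independent with laws $\mathrm{Bin}(X_{t-1},\alpha)$ and $\mathrm{Bin}(N-X_{t-1},\beta)$.
\end{definition}

Over a long record the parameters may change at unknown times. The number of changes is then usually chosen by a penalized likelihood, which requires a penalty and a minimum segment length. Yao (1988) proved weak consistency of Schwarz's criterion for Gaussian means. Zheng et al.\ (2022) and Verzelen et al.\ (2023) gave finite-sample guarantees for penalized least squares, and Banerjee et al.\ (2026) studied a nonparametric criterion for Markov chains. For parametric time series, Davis et al.\ (2006) introduced a criterion based on the minimum description length (MDL) principle of Rissanen (1989). Its consistency was studied by Davis et al.\ (2016) for autoregressions. Davis and Yau (2013) proved its strong consistency for general models when all segments are required to have length proportional to the sample size $n$, and Sheng et al.\ (2024) applied their theorem to the BAR(1) model.

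Less is known about what strong consistency actually requires. The closest work is that of Ding et al.\ (2017), who considered least squares for independent data with segments of length proportional to $n$. When there is no change, they showed that $\log\log n$ is the smallest order of a strongly consistent penalty. When there are $m_0>0$ changes, they could show at that order only that the estimate eventually lies between $m_0$ and $2m_0$. They obtained strong consistency from a large multiple of $\log n$, and then allowed shorter segments. To our knowledge, no necessary and sufficient condition has been given. The following example shows that the question affects a criterion in current use.

\begin{example}\label{ex}
The strong consistency theorem of Sheng et al.\ (2024, Theorem 7) assumes that segments have length at least $\epsilon_\lambda n$ for a fixed $\epsilon_\lambda>0$. Their Remark 3 recommends $\epsilon_\lambda=10/n$, that is, a minimum length of ten observations. Theorem \ref{thm:mdl} below shows that, with this choice, the minimizer of their criterion has the correct number of change-points with probability tending to one. It also shows that, with probability one, the minimizer has one change-point too many for infinitely many $n$. The same is true for the minimum length $(\log n)^{3/2}$, while $(\log n)^{3/2+\epsilon}$ gives strong consistency for every $\epsilon>0$.
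\end{example}

This article gives a single series whose convergence decides strong consistency. It applies to regular finite-state Markov models with fixed changes, and to a family of criteria that contains those of MDL, Schwarz and Hannan--Quinn type. The minimum length may be anything from one observation to a fixed fraction of the sample (less than a quarter of the shortest regime), provided that the tuning varies monotonically. No bound on the number of fitted change-points is needed. The series has the form of the upper-class tests for increments of Brownian motion; see R\'ev\'esz (1982) and Ortega and Wschebor (1984). Those tests cannot simply be transferred by strong approximation, because the segments that decide Example \ref{ex} are too short.

Section 2 describes the models and gives matching bounds for the tail of the likelihood ratio scan. Section 3 states the series test and applies it to particular criteria. Section 4 concludes, and the proofs are in the Appendix.

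\section{Likelihood ratio statistics for change-point detection}
We work with the following class of models.

\begin{assumption}\label{as:model}
The set $\Theta\subset\mathbb R^d$ is compact. On an open set $U\supset\Theta$, the map $\theta\mapsto P_\theta$ is three times continuously differentiable, and its values are transition matrices on $\{0,\dots,N\}$ with strictly positive entries. The map is one-to-one on $\Theta$.
\end{assumption}

We call $\theta_0$ \emph{regular} if it is an interior point of $\Theta$ at which the derivative of $\theta\mapsto P_\theta$ has rank $d$.

The BAR(1) model satisfies Assumption \ref{as:model} with $d=2$, for any compact subset $\Theta$ of the region in Definition \ref{def:bar}. Indeed, the first and last rows of $P_\theta$ have means $N\beta$ and $N\alpha$, so $(p,\rho)$ is a smooth function of $P_\theta$. This also shows that every interior point is regular. Independent binomial or categorical observations are covered by taking all rows equal.

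Let $\{Y_t\}_{t\geqslant0}$ be a Markov chain with transition matrix $P_{\theta_0}$. For integers $0\leqslant s\leqslant t$ put
\begin{gather*}
\Lambda_{s,t}(\theta)=\sum_{u=s+1}^{t}\log\frac{P_\theta(Y_{u-1},Y_u)}{P_{\theta_0}(Y_{u-1},Y_u)},\qquad
R(s,t)=\max_{\theta\in\Theta}\Lambda_{s,t}(\theta),\\
G(s,t)=R(0,s)+R(s,t)-R(0,t).
\end{gather*}
Thus $G(s,t)$ is the log-likelihood ratio statistic for a change at $s$ in a sample of size $t$.

\begin{theorem}\label{thm:scan}
Let Assumption \ref{as:model} hold and let $\theta_0$ be regular. There are constants $c,C>0$ and $A_0\geqslant1$ such that the following hold for every initial state.

{\rm(a)} For all $x\geqslant1$ and all integers $l\geqslant1$, $T\geqslant0$,
\[
\PP\Big(\max_{0\leqslant s\leqslant T}\ \max_{l\leqslant t-s\leqslant2l}R(s,t)\geqslant x\Big)\leqslant C\Big(1+\frac{Tx}{l}\Big)x^{d/2}e^{-x}.
\]

{\rm(b)} For all $x\geqslant A_0$ and all integers $l\geqslant A_0x$,
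\[
\PP\Big(\max_{0\leqslant s\leqslant l}\ \max_{2l\leqslant t\leqslant4l}R(s,t)\geqslant x\Big)\geqslant c\,x^{d/2+1}e^{-x}.
\]
\end{theorem}

\begin{remark}
Precise approximations to probabilities of this kind, in specified limiting regimes, are due to Siegmund and Venkatraman (1995) and, for Markov random walks, to Chan and Lai (2003). We need only the order of magnitude, but uniformly from $l\asymp x$ to $l/x\to\infty$. The proof uses the mixture martingales of Robbins (1970) and a change of measure of the kind used by Siegmund and Yakir (2000).
\end{remark}

\section{Estimation for the number of change-points}
Almost sure statements require the samples of all sizes to be defined together. As in Davis and Yau (2013), each regime is the initial stretch of a fixed stationary process.

\begin{definition}\label{def:mcp}
Fix $m_0\geqslant0$ and $0=\lambda_0<\lambda_1<\dots<\lambda_{m_0+1}=1$. For $1\leqslant j\leqslant m_0+1$, let $\{X_{t,j}\}_{t\geqslant0}$ be independent stationary Markov chains with transition matrices $P_{\theta_j^0}$. The sample of size $n$ has change-points $\tau_j^0=[\lambda_jn]$ and is given by $X_0=X_{0,1}$ and
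\[
X_t=X_{t-\tau_{j-1}^0,\,j},\qquad \tau_{j-1}^0<t\leqslant\tau_j^0 .
\]
\end{definition}

\begin{assumption}\label{as:true}
Each $\theta_j^0$ is regular, and $\theta_j^0\neq\theta_{j+1}^0$ for $1\leqslant j\leqslant m_0$.
\end{assumption}

\subsection{Penalized likelihood criteria}
\noindent$\mathbf{Notations:}$
\begin{itemize}\setlength{\itemsep}{0pt}
\item $[x]$ is the integer part of $x$, and $\kappa=\min_j(\lambda_j-\lambda_{j-1})$.
\item A segmentation $\bm\tau$ consists of integers $0=\tau_0<\tau_1<\dots<\tau_{m+1}=n$, with $m\geqslant0$. Its segments have lengths $n_j=\tau_j-\tau_{j-1}$. It is \emph{admissible} if $n_j\geqslant h_n$ for all $j$.
\item $f_t(\theta)=\log P_\theta(X_{t-1},X_t)$ and $\hat L(s,t)=\max_{\theta\in\Theta}\sum_{u=s+1}^tf_u(\theta)$.
\end{itemize}

We consider the criteria
\begin{equation}\label{ic}
\mathrm{IC}_n(\bm\tau)=-\sum_{j=1}^{m+1}\hat L(\tau_{j-1},\tau_j)+\pen(\bm\tau),\qquad
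\pen(\bm\tau)=m\gamma_n+b\sum_{j=1}^{m+1}\log\frac{n_j}{n}+\omega(m),
\end{equation}
where $\gamma_n$ is nonrandom, $b\geqslant0$ is a constant, and $\omega$ is a fixed function with bounded increments. Let $\hat{\bm\tau}$ be any minimizer of \eqref{ic} among all admissible segmentations. Denote its number of change-points by $\hat m_n$ and the conditional maximum likelihood (CML) estimators on its segments by $\hat\theta_j$. The criterion is \emph{strongly consistent} if $\hat m_n\to m_0$ almost surely. Define
\begin{equation}\label{gx}
g_n=\max(h_n,\log n),\qquad x_n=\gamma_n-b\log(n/g_n).
\end{equation}
Up to a bounded term, $x_n$ is the penalty for splitting a segment of length $g_n$ off a much longer one.

\begin{assumption}\label{as:h}
The real numbers $h_n\geqslant1$ are such that, for large $n$, $h_n$ is nondecreasing and $h_n/n$ is nonincreasing. Moreover, $\lim h_n/n<\kappa/4$.
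\end{assumption}

\begin{assumption}\label{as:x}
For large $n$, $x_n$ is nondecreasing. Moreover, $x_n\to\infty$ and $x_n=o(n)$.
\end{assumption}

\begin{theorem}\label{thm:main}
{\rm\bf(Series test)} Let the data follow Definition \ref{def:mcp}, let Assumptions \ref{as:model}--\ref{as:x} hold, and consider the series
\begin{equation}\label{series}
\sum_{n}\frac{x_n^{d/2+1}e^{-x_n}}{g_n}.
\end{equation}

{\rm(i)} If \eqref{series} converges, then almost surely $\hat m_n=m_0$ for all large $n$, and
\[
\max_j|\hat\tau_j-\tau_j^0|=O(\log n),\qquad \max_j|\hat\theta_j-\theta_j^0|=O\Big(\sqrt{\frac{\log\log n}{n}}\Big).
\]

{\rm(ii)} If \eqref{series} diverges, then almost surely $\hat m_n>m_0$ for infinitely many $n$.
\end{theorem}

\begin{remark}
The series depends on the model only through $d$. It is unaffected by minimum lengths below $\log n$, because shorter segments cannot gain enough likelihood. Part (ii) is proved by inserting a change-point among the last $O(g_n)$ observations. When $m_0=0$, the sample is simply the first $n$ values of one chain. An analyst who refits the model after each new observation will then find a change infinitely often.
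\end{remark}

\subsection{Minimum description length criterion}
For a model with $d$ parameters, the MDL criterion is
\begin{equation}\label{mdl}
\mathrm{MDL}(\bm\tau)=\log\max(m,1)+(m+1)\log n+\frac d2\sum_{j=1}^{m+1}\log n_j-\sum_{j=1}^{m+1}\hat L(\tau_{j-1},\tau_j).
\end{equation}
For $d=2$ and $m\geqslant1$ this is the criterion of Sheng et al.\ (2024). Apart from a term free of $\bm\tau$, it is \eqref{ic} with $b=d/2$ and $\gamma_n=(1+d/2)\log n$.

\begin{theorem}\label{thm:mdl}
Let the data follow Definition \ref{def:mcp}, let Assumptions \ref{as:model}--\ref{as:h} hold, and let $\hat m_n$ be obtained from \eqref{mdl}. Then $\hat m_n\to m_0$ in probability. Almost surely, $\liminf\hat m_n=m_0$ and
\[
\limsup_{n\to\infty}\hat m_n=
\begin{cases}
m_0,&\text{if }\displaystyle\sum_n\frac1n\Big(\frac{\log n}{g_n}\Big)^{d/2+1}<\infty,\\[2mm]
m_0+1,&\text{otherwise.}
\end{cases}
\]
In particular, \eqref{mdl} is not strongly consistent for any constant $h_n$. For $h_n=(\log n)^a$ with $a>0$, it is strongly consistent if and only if $a>(d+4)/(d+2)$.
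\end{theorem}

Instead of lengthening the segments, one may change the code length $\log n$ that is charged for a location.

\begin{corollary}\label{cor:kraft}
In the setting of Theorem \ref{thm:mdl}, let $h_n$ be constant. Replace $(m+1)\log n$ in \eqref{mdl} by $(m+1)c_n$, where $c_n=o(n)$ is nonnegative and nondecreasing for large $n$. The resulting criterion is strongly consistent if and only if
\[
\sum_ne^{-c_n}<\infty .
\]
\end{corollary}

\begin{remark}
Up to an additive constant in $c_n$, this is Kraft's inequality for a code on the positive integers. The choice $c_n=\log n$ is a valid code length for each fixed $n$, but it just fails this condition. The choice $c_n=\log n+a\log\log n$ satisfies it exactly when $a>1$. Kraft's inequality is a familiar sufficient condition for the almost sure consistency of minimum complexity estimators (Barron and Cover, 1991). Here it is also necessary, whatever the value of $d$.
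\end{remark}

\subsection{Other criteria}
Theorem \ref{thm:main} also gives the smallest penalty for long segments, and it settles Schwarz's criterion.

\begin{corollary}\label{cor:other}
Let the data follow Definition \ref{def:mcp} and let Assumptions \ref{as:model}--\ref{as:h} hold.

{\rm(a)} Let $h_n=\epsilon n$ for large $n$, where $0<\epsilon<\kappa/4$. The penalty $\gamma_n=a\log\log n$, $a>0$, is strongly consistent if and only if $a>1$. The penalty $\gamma_n=\log\log n+a\log\log\log n$ is strongly consistent if and only if $a>d/2+2$.

{\rm(b)} Let $b=0$ and $\gamma_n=\frac12(d+1)\log n$. If $d\geqslant2$, the criterion is strongly consistent for every $h_n$. If $d=1$, it is strongly consistent if and only if $\sum_n(\log n)^{3/2}/(ng_n)<\infty$.
\end{corollary}

\begin{remark}
Part (a) is the change-point counterpart of the threshold of Hannan and Quinn (1979). For likelihood criteria in the present models, it excludes the overestimation that Ding et al.\ (2017) left open for least squares. By part (b), Schwarz's criterion is strongly consistent for the BAR(1) model with no minimum length, although MDL is not. Csisz\'ar and Shields (2000) found a contrast of the same kind, with a different cause, in Markov order estimation.
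\end{remark}

\section{Conclusion}
For regular finite-state Markov models with fixed changes and monotone tuning, the series \eqref{series} decides whether a criterion of the form \eqref{ic} is strongly consistent. For the BAR(1) model, the MDL criterion with a constant minimum length narrowly fails the test. It can be repaired by a minimum length $(\log n)^{3/2+\epsilon}$, or by an additional penalty $(1+\epsilon)\log\log n$ for each change-point. These results concern the exact minimizer with CML estimators. They do not cover the least squares plug-in or the genetic search that Sheng et al.\ (2024) use to approximate it. Unbounded counts and a growing number of true changes are also not treated.

\appendix
\setcounter{section}{1}\setcounter{equation}{0}
\section*{Appendix}
Throughout, $c$ and $C$ are positive nonrandom constants that may change from line to line. ``Eventually'' means almost surely for all large $n$. The letter $M$ runs through the powers of two, and $\psi(x)=x^{d/2+1}e^{-x}$. The proofs of the theorems come first. Three lemmas about a single chain are proved at the end, using only the preliminaries and Theorem \ref{thm:scan}.

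\head{Preliminaries.}
Consider the chain $\{Y_t\}$ of Section 2 and write $\delta=\theta-\theta_0$. Let $\Theta'\subset U$ be the set of points within a small fixed distance of $\Theta$. Let $\mu_\theta$ be the stationary law of $(Y_{t-1},Y_t)$ under $P_\theta$, and put $\mu=\mu_{\theta_0}$. Let $\phi(\theta)$ be the vector with entries $\log\{P_\theta(i,j)/P_{\theta_0}(i,j)\}$. Let $D_{s,t}$ be the vector of transition counts at times $s+1,\dots,t$, minus $(t-s)\mu$. With $l=t-s$,
\[
\Lambda_{s,t}(\theta)=\phi(\theta)\cdot D_{s,t}-lJ(\theta),\qquad J(\theta)=-\phi(\theta)\cdot\mu .
\]
On $\Theta'$ we have $|\phi(\theta)|\leqslant C|\delta|$ and $J\geqslant0$. Also $J(\theta)=\frac12\delta^\top I\delta+O(|\delta|^3)$, where the Fisher information $I$ is positive definite. Identifiability and compactness give $J(\theta)\geqslant c|\delta|^2$ on $\Theta$. Hence, for $\theta\in\Theta$ and any maximizer $\hat\theta_{s,t}$,
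\begin{equation}\label{basic}
\Lambda_{s,t}(\theta)\leqslant C|D_{s,t}|^2/l-cl|\delta|^2,\qquad |\hat\theta_{s,t}-\theta_0|\leqslant C|D_{s,t}|/l .
\end{equation}
Put $S_t=I^{-1/2}\nabla\Lambda_{0,t}(\theta_0)$. Then $S_t-S_s$ is a fixed linear function of $D_{s,t}$, and
\begin{equation}\label{quad}
\Big|R(s,t)-\frac{|S_t-S_s|^2}{2l}\Big|\leqslant C\,\frac{|D_{s,t}|^3}{l^2}.
\end{equation}
For small $|D_{s,t}|/l$ this follows from Taylor's formula on the ball $|\delta|\leqslant C|D_{s,t}|/l$. Otherwise it holds because both terms on the left are at most $Cl$. Since each summand of $\Lambda$ is bounded, we also have $0\leqslant R(s,t)\leqslant Cl$ and $G(s,t)\leqslant Cl$.

The entries of $P_\theta$ are bounded below on $\Theta'$, so the Poisson equation has uniformly bounded solutions. Therefore $D_{0,t}$ is a martingale with bounded increments plus a bounded remainder. The maximal Azuma--Hoeffding inequality gives
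\begin{equation}\label{azuma}
\PP\Big(\max_{0\leqslant s\leqslant t\leqslant l}|D_{s,t}|\geqslant z\Big)\leqslant Ce^{-cz^2/l}
\end{equation}
for every initial state. The same bound holds under $P_\theta$, uniformly in $\theta\in\Theta'$, if the counts are centred at $\mu_\theta$. By \eqref{azuma} and the Borel--Cantelli lemma, eventually
\begin{equation}\label{as}
|D_{s,t}|^2\leqslant C(t-s)\log n,\qquad |D_{0,t}|^2\leqslant Ct\log\log n\qquad(0\leqslant s<t\leqslant n).
\end{equation}

Now let the chain be stationary. We use the following consequence of Kuelbs and Philipp (1980, Theorem 4). The partial sums of a bounded, centred, stationary, geometrically strongly mixing sequence in $\mathbb R^d$ can be coupled with a Brownian motion having the long-run covariance, with almost sure error $O(t^{1/2-\lambda})$ for some $\lambda>0$. The increments of $S_t$ are such a sequence, and they are martingale differences with identity covariance. So, on an extension of the probability space, there are a standard Brownian motion $W$ and a constant $0<\eta<1/8$ with $|S_{[t]}-W(t)|=O(t^{1/2-4\eta})$.

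Put $B(s,t)=|W(t)-W(s)|^2/\{2(t-s)\}$. By \eqref{quad} and \eqref{as}, almost surely
\begin{equation}\label{sip}
\sup\big\{|R([s],[t])-B(s,t)|:\ 0\leqslant s<t\leqslant n,\ t-s\geqslant n^{1-4\eta}\big\}\to0 .
\end{equation}
Let $\tilde B$ be defined like $B$ from the Brownian motion $\tilde W(u)=uW(1/u)$. Direct calculation gives $B(0,s)+B(s,t)-B(0,t)=\tilde B(1/t,1/s)$. Hence, almost surely and uniformly in $s$ as $t\to\infty$,
\begin{equation}\label{three}
G([s],[t])=o(1)+
\begin{cases}
R(0,[s]),& s\leqslant t^{1-\eta},\\
R([s],[t]),& t-s\leqslant t^{1-\eta},\\
\tilde B(1/t,1/s),& \min(s,t-s)\geqslant t^{1-3\eta}.
\end{cases}
\end{equation}
The last line follows from \eqref{sip}. For the first two, \eqref{quad} and \eqref{as} show that removing at most $t^{1-\eta}$ points from either end of $(0,t]$ changes $R$ by $O(t^{-\eta/2}\log t)$.

Finally, we record some facts about the tuning sequences. Put $y_M=\min(x_M,3\log M)$. The terms of \eqref{series} are nonincreasing for large $n$, and $\sum_MM\psi(3\log M)<\infty$. By Cauchy condensation, \eqref{series} converges if and only if $\sum_M(M/g_M)\psi(y_M)<\infty$. In that case the weaker condition
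\begin{equation}\label{rough}
\sum_M\frac{M}{g_M}\,e^{-1.01y_M}<\infty
\end{equation}
holds. Under \eqref{rough}, for large $M$ and $n$,
\begin{equation}\label{xlow}
\log(M/g_M)\leqslant1.01y_M,\qquad x_n\geqslant0.9\log(n/g_n).
\end{equation}
For fixed $0<\epsilon\leqslant1$, we call an interval of length $l\geqslant1$ \emph{$\epsilon$-long} if $\max(l,\log n)\geqslant\epsilon g_n$.

\head{Proof of Theorem \ref{thm:scan}.}
(a) Let $w=[l/x]$. The set $\{0,\dots,T\}$ is covered by at most $1+Tx/l$ runs of $w+1$ consecutive integers. By the Markov property, it suffices to prove the bound $Cx^{d/2}e^{-x}$ for $T=w$.

By \eqref{azuma}, outside an event of probability $Ce^{-x}$ we have $|D_{s,t}|^2\leqslant Cxl$ for all $s\leqslant t\leqslant3l$. Suppose that this holds and that $R(s,t)\geqslant x$ for some $s\leqslant w$ with $l\leqslant t-s\leqslant2l$. By \eqref{basic}, $|\hat\theta_{s,t}-\theta_0|\leqslant C\sqrt{x/l}$. The Hessian of $\Lambda_{s,t}$ is bounded by $Cl$ on $\Theta'$. So $\Lambda_{s,t}\geqslant x-1$ on a half ball of radius $cl^{-1/2}$ centred at $\hat\theta_{s,t}$, namely the half on which the linear Taylor term is nonnegative. For a suitable constant $C'$, this half ball lies in $\mathcal B=\{\theta\in\Theta':|\delta|\leqslant C'\sqrt{x/l}\}$. Therefore $Z_t\geqslant cl^{-d/2}e^x$, where
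\[
Z_t=\int_{\mathcal B}\exp\Big\{\max_{0\leqslant s\leqslant w}\Lambda_{s,w}(\theta)+\Lambda_{w,t}(\theta)\Big\}\,d\theta,\qquad t\geqslant w .
\]
The process $Z_t$ is a nonnegative martingale. On $\mathcal B$ we have $\Lambda_{s,w}(\theta)\leqslant C|\delta||D_{s,w}|$ and $w|\delta|^2\leqslant C$, so \eqref{azuma} gives $\EE Z_w\leqslant C(x/l)^{d/2}$. The maximal inequality for nonnegative martingales proves (a).

(b) Let $w=\lceil l/x\rceil$. Let $\mathcal V$ be the set of pairs $\nu=(s,\theta)$ such that $s\in[0,l]$ is a multiple of $w$, $\theta\in\theta_0+l^{-1/2}\mathbb Z^d$, and
\[
0.36\,x/l\leqslant\tfrac12\delta^\top I\delta\leqslant0.44\,x/l .
\]
Take $A_0$ large. Then $|\mathcal V|\geqslant cx^{d/2+1}$, and all these $\theta$ lie in a neighbourhood of $\theta_0$ in $\Theta$ on which $\|P_\theta-P_{\theta'}\|\geqslant c|\theta-\theta'|$. Moreover $\phi(\theta)\cdot\mu_\theta=\frac12\delta^\top I\delta+o(|\delta|^2)$, so we may assume that $\phi(\theta)\cdot\mu_\theta\in[0.35x/l,\,0.45x/l]$.

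Let $Q_\nu$ be the law of the chain that uses $P_{\theta_0}$ up to time $s$ and $P_\theta$ afterwards. For $t\geqslant l$, its log-density with respect to $\PP$ on the path up to time $t$ is $\Lambda^\nu_t=\Lambda_{s,t}(\theta)$. Let $\sigma$ be the first $t\in[2l,4l]$ with $\max_\nu\Lambda_t^\nu\geqslant x$, and put $\sigma=\infty$ if there is none. With $Z_t=\sum_\nu e^{\Lambda^\nu_t}$, the required probability is at least
\begin{equation}\label{com}
\PP(\sigma<\infty)=\sum_{\nu\in\mathcal V}\EE_{Q_\nu}\big[Z_\sigma^{-1};\ \sigma<\infty\big].
\end{equation}

Fix $\nu$. By \eqref{azuma} under $P_\theta$, with $Q_\nu$-probability at least $1-Ce^{-cx}\geqslant3/4$, the quantity $\Lambda_t^\nu$ differs from $(t-s)\phi(\theta)\cdot\mu_\theta$ by less than $0.05x$ at $t=2l$ and at $t=4l$. Then $\Lambda^\nu_{2l}<x\leqslant\Lambda^\nu_{4l}$. Since the increments are bounded, it follows that $\sigma<\infty$ and $\Lambda_\sigma^\nu\leqslant x+C$.

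Next, $V_t=\sum_{\nu'}\exp\{(\Lambda_t^{\nu'}-\Lambda_t^\nu)/2\}$, $t\geqslant2l$, is a $Q_\nu$-supermartingale. To bound its mean, consider the matrix with entries $\{P_\theta(i,j)P_{\theta'}(i,j)\}^{1/2}$, for two points $\theta,\theta'$ of the neighbourhood above. It is substochastic, its entries are bounded below, and one of its row sums is at most $1-c|\theta-\theta'|^2$. Hence all row sums of its square are at most $1-c|\theta-\theta'|^2$, and those of its $k$th power are at most $Ce^{-ck|\theta-\theta'|^2}$.

Let $\nu'=(s',\theta')$. Between the times $s$ and $s'$, the laws $Q_\nu$ and $Q_{\nu'}$ use parameters at squared distance at least $cx/l$. Between $l$ and $2l$ they use $\theta$ and $\theta'$. Therefore
\[
\EE_{Q_\nu}V_{2l}\leqslant C\sum_{\nu'}\exp\{-c|s-s'|/w-cl|\theta-\theta'|^2\}\leqslant C .
\]
So $\max_tV_t\leqslant C$ with $Q_\nu$-probability at least $3/4$. With $Q_\nu$-probability at least $1/2$ we thus have $\sigma<\infty$ and $Z_\sigma\leqslant e^{\Lambda_\sigma^\nu}V_\sigma^2\leqslant Ce^x$. By \eqref{com}, $\PP(\sigma<\infty)\geqslant c|\mathcal V|e^{-x}$. This proves Theorem \ref{thm:scan}.

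\head{Brownian version of Theorem \ref{thm:scan}.}
Fix $x$ and $T/l$, apply the theorem at the levels $x\mp1$, and let $l\to\infty$. By \eqref{sip} and Brownian scaling, both bounds hold with $B$ in place of $R$, for all real $l>0$ and $T\geqslant0$ and all $x\geqslant\max(2,A_0)$. They therefore hold for $\tilde B$, and after any shift of time.

\head{Proof of Theorem \ref{thm:main}.}
Let $\theta^0(t)=\theta_j^0$ for $t$ in regime $j$, and put
\[
\Lambda^*_{s,t}(\theta)=\sum_{u=s+1}^t\{f_u(\theta)-f_u(\theta^0(u))\},\quad
R^*(s,t)=\max_{\theta\in\Theta}\Lambda^*_{s,t}(\theta),\quad
F(\bm\tau)=\sum_{j}R^*(\tau_{j-1},\tau_j).
\]
Then $\hat{\bm\tau}$ minimizes $\pen-F$. Write $\Lambda^{(j)}$, $R_j$ and $G_j$ for the statistics of the chain $\{X_{t,j}\}$, in its own time scale. On an interval inside regime $j$, $\Lambda^*$ differs from $\Lambda^{(j)}$ by at most a constant, because only the first transition of the regime can differ.

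\head{Step 1.} \emph{First bounds.}
Given $\bm\tau$, let $\hat\theta(t)$ be the CML estimator on the segment containing $t$. The true and the candidate change-points cut the sample into at most $m+m_0+1$ pieces. By \eqref{basic} and \eqref{as}, eventually every $\bm\tau$ satisfies
\[
F(\bm\tau)\leqslant C(m+1)\log n-c\sum_{t=1}^n|\hat\theta(t)-\theta^0(t)|^2 .
\]
If some true change-point has no candidate within distance $w$, where $1\leqslant w\leqslant\kappa n/3$, the last sum is at least $cw$. When $m<m_0$, this happens with $w=\kappa n/3$. For large $n$, the true segmentation $\bm\tau^0$ is admissible, $F(\bm\tau^0)\geqslant0$ and $0\leqslant\gamma_n=o(n)$. Hence $\hat m_n\geqslant m_0$ eventually.

If $m_0\leqslant\hat m_n\leqslant4(m_0+1)$, then $\pen(\hat{\bm\tau})-\pen(\bm\tau^0)\geqslant-C\log n$. The minimizer therefore satisfies
\begin{equation}\label{energy}
\sum_{t=1}^n|\hat\theta(t)-\theta^0(t)|^2\leqslant C\log n ,
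\end{equation}
and every true change-point is within $C\log n$ of an estimated one.

We also need the effect of moving the left end of a long segment. Put $e_j(v)=\Lambda^*_{v,\tau^0_{j-1}}(\theta_j^0)$ for $v<\tau_{j-1}^0$, and $e_j(v)=0$ otherwise. Eventually, if $|v-\tau_{j-1}^0|\leqslant C\log n$ and $t\geqslant\kappa n/5$ with $\tau^0_{j-1}+t\leqslant\tau_j^0$, then
\begin{equation}\label{shift}
|R^*(v,\tau_{j-1}^0+t)-e_j(v)-R_j(0,t)|\leqslant C .
\end{equation}
Indeed, \eqref{basic} and \eqref{as} show that both maximizers are within $C\sqrt{\log n/n}$ of $\theta_j^0$. On that ball, the $O(\log n)$ terms between $v$ and $\tau^0_{j-1}$ vary in total by $o(1)$.

\head{Step 2.} \emph{Proof of} (ii).
Let $t_n=n-\tau_{m_0}^0$ and fix $K>0$. By Lemma \ref{lem:lower}, almost surely there are infinitely many $n$ for which some $s$ satisfies
\[
s\geqslant t_n/4,\qquad h_n\leqslant t_n-s\leqslant Ag_n,\qquad G_{m_0+1}(s,t_n)\geqslant x_n+K .
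\]
Here $A$ does not depend on $K$. Suppose that $\hat m_n=m_0$ for such a large $n$. By Step 1, $|\hat\tau_{m_0}-\tau_{m_0}^0|\leqslant C\log n$.

Insert the change-point $\tau_{m_0}^0+s$. The new segmentation is admissible, because $\lim h_n/n<\kappa/4$. By \eqref{shift}, $F$ increases by at least $x_n+K-C$. The penalty increases by at most $\gamma_n+b\log(Ag_n/n)+C\leqslant x_n+C$. For large $K$ this contradicts minimality. Since $\hat m_n\geqslant m_0$ eventually, (ii) follows.

\medskip
In Steps 3--5 we use only \eqref{rough}, and not the convergence of \eqref{series}.

\head{Step 3.} \emph{The number of estimated change-points is bounded.}
Merging $k+1$ consecutive segments preserves admissibility. The merged length is at most $k+1$ times the largest of their lengths. So, if $l$ is the smallest of their lengths, the penalty falls by at least
\begin{equation}\label{save}
k\{x_n+b\log(l/g_n)-C\}\geqslant0.9\,kx_n .
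\end{equation}
The inequality holds for large $n$ because $l<g_n$ is possible only when $g_n=\log n$. In that case $x_n\geqslant0.8\log n$ by \eqref{xlow}, while $\log(l/g_n)\geqslant-\log\log n$.

By Lemma \ref{lem:rough}, eventually the values of $R_j$ on two adjacent $\epsilon$-long intervals add up to at most $1.1x_n$. Suppose that $[\tau_{j-1}^0,\tau_j^0]$ contains five estimated change-points. They determine four consecutive $1$-long segments inside regime $j$. Merging these lowers $F$ by at most $2.2x_n+C$ and the penalty by at least $2.7x_n$, which is impossible. Hence $\hat m_n\leqslant4(m_0+1)$ eventually, and \eqref{energy} holds.

\head{Step 4.} \emph{Estimated change-points just after a true one.}
Let $r=(\log n)^4$ and $\Delta=\min_j|\theta_{j+1}^0-\theta_j^0|$. By \eqref{energy}, at most $C_1\log n$ times $t$ satisfy $|\hat\theta(t)-\theta^0(t)|\geqslant\Delta/2$. Let $C_2$ be a Lipschitz constant for all the $f_t$, and fix $0<\delta_0<\Delta/2$ with $C_1C_2\delta_0\leqslant1/4$. (If $m_0=0$, these constants are not needed.)

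We claim that the following holds eventually. \emph{Let $(s,u]$ be an estimated segment with CML estimator $\hat\theta$, and let $\tau_j^0<u\leqslant\tau_j^0+r$ for some $0\leqslant j\leqslant m_0$. Then $s<\tau_j^0$ and $|\hat\theta-\theta_{j+1}^0|\geqslant\delta_0$.}

Suppose not. Then either $s\geqslant\tau_j^0$, or else $|\hat\theta-\theta_{j+1}^0|<\delta_0$ and consequently $\tau_j^0-s\leqslant C_1\log n$. In both cases $u-s\leqslant2r$. Hence $g_n\leqslant2r$, and $x_n\geqslant0.8\log n$ by \eqref{xlow}.

Apply \eqref{as} with $2r^3$ in place of $n$. It shows that $R^*\leqslant C\log\log n$ on every interval within the first $2r^3$ points of regime $j+1$. So replacing $\hat\theta$ by $\theta_{j+1}^0$ on $(s,u]$ lowers the log-likelihood by at most $\frac14\log n+C\log\log n$.

Now merge $(s,u]$ with the next segment. If that segment has length at most $r^3$, use $\theta_{j+1}^0$ on the union, at a further loss of at most $C\log\log n$. Otherwise use its own estimator on the union. By \eqref{energy} that estimator is within $C\sqrt{\log n/r^3}$ of $\theta_{j+1}^0$, so the further loss is at most $Cr\sqrt{\log n/r^3}=o(1)$. In both cases $F$ falls by at most $0.3\log n$. By \eqref{save} the penalty falls by at least $0.72\log n$. This contradiction proves the claim.

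Thus $(0,r]$ contains no estimated change-point, and each $(\tau_j^0,\tau_j^0+r]$ contains at most one. For $1\leqslant j\leqslant m_0$, let $v_j$ be the last estimated change-point not exceeding $\tau_j^0+r$. Put $v_0=0$ and $v_{m_0+1}=n$. Then $|v_j-\tau_j^0|\leqslant C\log n$. If $v_j>\tau_j^0$, this follows from the claim and \eqref{energy}; otherwise it follows from Step 1.

\head{Step 5.} \emph{Comparison with a segmentation having $m_0$ change-points.}
Let $\bm\tau'$ have the change-points $v_j'=\min(v_j,\tau_j^0)$. It is admissible for large $n$. Let $k_j$ be the number of estimated change-points strictly between $v_{j-1}$ and $v_j$, so that $\hat m_n=m_0+\sum_jk_j$. By Step 4 they lie in $(\tau_{j-1}^0+r,v_j')$. Measured from $\tau_{j-1}^0$, denote them by $u_{j,1}<\dots<u_{j,k_j}$. Put $u_{j,0}=0$ and $u_{j,k_j+1}=w_j=v_j'-\tau_{j-1}^0$.

The length of $(u_{j,i-1},u_{j,i}]$ differs by at most $C\log n$ from that of an admissible segment. So all these intervals are $\epsilon$-long for some fixed $\epsilon>0$.

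Consider the contribution of $(v_{j-1},v_j]$ to $F(\hat{\bm\tau})$. Its first segment contains at least $r/2$ points of regime $j$. By \eqref{energy}, the estimator on that segment is within $C(\log n)^{-3/2}$ of $\theta_j^0$. Keeping this estimator and moving the left end from $v_{j-1}$ to $\tau_{j-1}^0$ therefore removes $e_j(v_{j-1})+o(1)$ from the contribution. If $v_j>\tau_j^0$, then by Step 4 the part $(\tau_j^0,v_j]$ contributes at most
\[
C+\sup_{t\geqslant0}\ \sup_{\theta\in\Theta,\ |\theta-\theta_{j+1}^0|\geqslant\delta_0}\Lambda^{(j+1)}_{0,t}(\theta).
\]
This random variable does not depend on $n$, and it is finite by \eqref{basic} and \eqref{as}. The whole contribution is thus at most $e_j(v_{j-1})+\sum_iR_j(u_{j,i-1},u_{j,i})+O(1)$.

By \eqref{shift}, the contribution of $(v_{j-1}',v_j']$ to $F(\bm\tau')$ is $e_j(v_{j-1})+R_j(0,w_j)+O(1)$. Put
\[
\Gamma_j=\sum_{i=1}^{k_j+1}R_j(u_{j,i-1},u_{j,i})-R_j(0,w_j).
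\]
Merge the segments in each $(v_{j-1},v_j]$ in turn, and let $\Pi_j$ be the fall in the penalty at the $j$th merger. Moving the $v_j$ to the $v_j'$ then changes the penalty by $o(1)$. Since $\hat{\bm\tau}$ is a minimizer, almost surely
\begin{equation}\label{key}
\sum_{j=1}^{m_0+1}(\Gamma_j-\Pi_j)\geqslant-O(1).
\end{equation}

If $k_j=0$, then $\Gamma_j=\Pi_j=0$. If $k_j\geqslant1$, group the $k_j+1$ intervals into adjacent pairs. When their number is odd, let the first three form one group, which Lemma \ref{lem:rough} allows because $u_{j,0}=0$. That lemma gives $\Gamma_j\leqslant1.1[(k_j+1)/2]x_n$. Since $[(k+1)/2]\leqslant2k/3$ for $k\geqslant2$, \eqref{save} yields
\begin{equation}\label{cases}
\Gamma_j-\Pi_j\leqslant0.2x_n\quad\text{if }k_j=1,\qquad
\Gamma_j-\Pi_j\leqslant-0.3x_n\quad\text{if }k_j\geqslant2 .
\end{equation}

\head{Step 6.} \emph{Proof of} (i).
Let \eqref{series} converge and suppose that $k_j=1$, so that $\Gamma_j=G_j(u_{j,1},w_j)$. Let $l$ be the length of the shorter of the two estimated segments, and fix a small $\epsilon'\in(0,1)$.

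If $l\geqslant\epsilon'g_n$, then $\Pi_j\geqslant x_n-C$ by \eqref{save}. By Lemma \ref{lem:upper}, for every $K$ we have $\Gamma_j\leqslant x_n-K$ eventually.

If $l<\epsilon'g_n$, then $g_n=\log n$. The shorter segment is the second one, since the first has length at least $r/2$. Thus $\Gamma_j\leqslant C(w_j-u_{j,1})\leqslant C\epsilon'\log n\leqslant0.3\log n$ for small $\epsilon'$, while $\Pi_j\geqslant0.72\log n$.

Together with \eqref{cases}, this shows that for every $K$, eventually $\Gamma_j-\Pi_j\leqslant-K$ whenever $k_j\geqslant1$. By \eqref{key}, all $k_j$ vanish eventually. Hence $\hat m_n=m_0$ and $|\hat\tau_j-\tau_j^0|\leqslant C\log n$.

The centred transition counts of the $j$th estimated segment then differ by $O(\log n)$ from those of the first $\tau_j^0-\tau_{j-1}^0$ steps of chain $j$. Inequality \eqref{basic} depends only on these counts and on the length, so \eqref{as} gives the rate for $\hat\theta_j$. This proves Theorem \ref{thm:main}.

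\head{Proof of Theorem \ref{thm:mdl}.}
Here $x_n=\log n+\frac d2\log g_n$. So Assumption \ref{as:x} holds, and the terms of \eqref{series} are of exact order $n^{-1}(\log n/g_n)^{d/2+1}$. Since $x_n\geqslant\log n$, condition \eqref{rough} holds for every $h_n$. Hence \eqref{key} and \eqref{cases} are available even when the series diverges.

Let $E_{j,n}$ be the event that $R_j(s,t)\geqslant0.6\log n$ for some $s<t$ with $0\leqslant\tau_j^0-\tau_{j-1}^0-t\leqslant(\log n)^2$. Apply Theorem \ref{thm:scan}(a) for each dyadic $l\leqslant n$, with $T\leqslant l+(\log n)^2$. This gives $\PP(E_{j,n})\leqslant C(\log n)^Cn^{-0.6}$. The chains are independent, so by the Borel--Cantelli lemma eventually at most one of the events $E_{1,n},\dots,E_{m_0+1,n}$ occurs.

Suppose that $k_j=1$ and that $E_{j,n}$ does not occur. By \eqref{basic} and \eqref{as},
\[
\Gamma_j\leqslant R_j(0,u_{j,1})+R_j(u_{j,1},w_j)\leqslant C\log\log n+0.6\log n,
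\]
so $\Gamma_j-\Pi_j\leqslant-0.29x_n$ for large $n$. Compare this with \eqref{cases}. Apart from at most one regime with $k_j=1$, which contributes at most $0.2x_n$ to \eqref{key}, every regime with $k_j\geqslant1$ contributes at most $-0.29x_n$.

It follows that eventually $m_0\leqslant\hat m_n\leqslant m_0+1$, with $\hat m_n=m_0$ unless some $E_{j,n}$ occurs. Thus $\hat m_n\to m_0$ in probability. Passing to an almost surely convergent subsequence gives $\liminf\hat m_n=m_0$. The value of the upper limit now follows from Theorem \ref{thm:main}.

If $h_n=O(\log n)$, the series is harmonic. If $h_n=(\log n)^a$ with $a>1$, it converges exactly when $(a-1)(d/2+1)>1$. This proves Theorem \ref{thm:mdl}.

\head{Proof of Corollary \ref{cor:kraft}.}
For large $n$ we have $g_n=\log n$ and $x_n=c_n+\frac d2\log\log n$. So Assumption \ref{as:x} holds, and the terms of \eqref{series} are $(x_n/\log n)^{d/2+1}e^{-c_n}$. These terms, like $e^{-c_n}$, are nonincreasing for large $n$.

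If $c_n<\frac12\log n$ infinitely often, then in both series $n$ times the $n$th term fails to tend to zero, and both diverge. Otherwise, the indices with $c_n>3\log n$ contribute a finite amount to both series. For the remaining large indices, the ratio of the terms is bounded above and below. Theorem \ref{thm:main} gives the result.

\head{Proof of Corollary \ref{cor:other}.}
In (a), $x_n-\gamma_n$ is constant for large $n$. For the two penalties, the terms of \eqref{series} are of exact order
\[
\frac{(\log\log n)^{d/2+1}}{n(\log n)^a}\qquad\text{and}\qquad\frac{(\log\log n)^{d/2+1-a}}{n\log n}.
\]
In (b) they are of exact order $(\log n)^{d/2+1}n^{-(d+1)/2}/g_n$. Theorem \ref{thm:main} gives both parts.

\medskip
The remaining lemmas concern one stationary chain with a regular parameter, under Assumptions \ref{as:model}, \ref{as:h} and \ref{as:x}.

\begin{lemma}\label{lem:rough}
Suppose that \eqref{rough} holds, and fix $0<\epsilon\leqslant1$. Eventually,
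\[
R(0,a)+R(s,u)+R(u,t)\leqslant1.1x_n
\]
whenever $0\leqslant a\leqslant s<u<t\leqslant n$, the intervals $(s,u]$ and $(u,t]$ are $\epsilon$-long, and $(0,a]$ is empty or $\epsilon$-long.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:rough}.}
Let $M\leqslant n<2M$ and write $y=y_M\leqslant x_n$. Put $l_M=\epsilon g_M/2$ if this exceeds $\log M$, and $l_M=1$ otherwise. Every $\epsilon$-long interval has length at least $l_M$. In the case $l_M=1$ we have $g_M\leqslant C\log M\leqslant Cy$ by \eqref{xlow}. So in both cases
\[
M/l_M\leqslant CyM/g_M,\qquad \log(4M/l_M)\leqslant Cy .
\]

Say that an interval has \emph{level} $i$ if its length is in $[2^i,2^{i+1})$. Only levels with $l_M/2<2^i<2M$ occur, and there are at most $Cy$ of them. Fix $0<\zeta<1/4$. The \emph{core} of an interval of level $i$ is obtained by rounding its ends inwards to multiples of $\lceil\zeta2^i\rceil$. This removes two margins, each of length less than $\zeta2^i$.

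Let $E_M$ be the following event. For each of these levels, every interval in $[0,2M]$ of length less than $2^{i+1}$ has $|D|^2\leqslant A2^iy$, and every one of length less than $\zeta2^i$ has $|D|^2\leqslant A\zeta2^iy$. Cover $[0,2M]$ by overlapping windows of comparable lengths and apply \eqref{azuma}. For a large constant $A$ that does not depend on $\zeta$, this gives
\[
\PP(E_M^c)\leqslant C_\zeta(M/l_M)e^{-2y},
\]
which is summable over $M$ by \eqref{rough}.

On $E_M$, \eqref{basic} shows that the maximizer on an interval of level $i$ satisfies $|\delta|^2\leqslant Cy/2^i$. At this point each margin contributes at most $C|\delta||D|\leqslant C\sqrt\zeta\,y$ to $\Lambda$, with $C$ independent of $\zeta$. Choose $\zeta$ so that the value of $R$ on the interval exceeds its value on the core by at most $0.01y$.

We count the possible triples of cores. For $(0,a]$ there are $O(1)$ cores for each level, hence at most $Cy$ in all. Let $(s,u]$ and $(u,t]$ have given levels, the smaller being $i$. The point $u$ lies in one of at most $CM/2^i$ windows of length $2^i$, and each window leaves $O(1)$ choices for the two cores. Summing over the levels gives at most $CyM/l_M$ pairs. So there are at most $Cy^3M/g_M$ triples.

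The cores in a triple are disjoint. Theorem \ref{thm:scan}(a) with $T=0$ shows that $\EE e^{0.99R}\leqslant C$ on any fixed interval, for any initial state. By the Markov property, the three values of $R$ add up to more than $1.07y$ with probability at most $Ce^{-1.05y}$. By \eqref{rough}, $\sum_My_M^3(M/g_M)e^{-1.05y_M}<\infty$. The Borel--Cantelli lemma proves Lemma \ref{lem:rough}.

\begin{lemma}\label{lem:upper}
Suppose that \eqref{series} converges, and fix $0<\epsilon\leqslant1$ and $K>0$. Eventually, $G(s,t)\leqslant x_n-K$ whenever $\epsilon n\leqslant t\leqslant n$ and the intervals $(0,s]$ and $(s,t]$ are $\epsilon$-long.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:upper}.}
Let $M\leqslant n<2M$ and $z=y_M-K-1$. We use the three approximations in \eqref{three}.

Suppose first that $s\leqslant t^{1-\eta}$. Then $\epsilon g_n\leqslant n^{1-\eta}$, so $x_n\geqslant c\log n$ by \eqref{xlow}. On the other hand, $G(s,t)=R(0,s)+o(1)\leqslant C\log\log n$ by \eqref{basic} and \eqref{as}.

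Suppose next that $t-s\leqslant t^{1-\eta}$. It suffices to show that $R(s,t)<z$. If $R(s,t)\geqslant z$, then $t-s\geqslant cy_M$. Also $t-s\geqslant l_M$, with $l_M$ as in the previous proof, and $g_M\leqslant Cy_M$ in the case $l_M=1$. Hence $t-s\geqslant cg_M$. Sum Theorem \ref{thm:scan}(a), with $T=2M$, over dyadic $l$ between $cg_M/2$ and $2M$. The probability that such a pair exists in $[0,2M]$ is at most $C(M/g_M)\psi(z)$.

In the remaining case, $s$ and $t-s$ exceed $t^{1-\eta}>\log n$, so both are at least $\epsilon g_M$. It suffices to show that $\tilde B(u,v)<z$ for $u=1/t$ and $v=1/s$. Here
\[
0<u\leqslant\frac1{\epsilon M},\qquad \frac{\epsilon g_M}{4M^2}\leqslant v-u\leqslant\frac1{\epsilon g_M}.
\]
The range of $v-u$ is covered by at most $C\log(2M/g_M)$ dyadic scales. By the Brownian version of Theorem \ref{thm:scan}(a), the probability that $\tilde B(u,v)\geqslant z$ somewhere in this region is at most
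\[
C\{\log(2M/g_M)+zM/g_M\}z^{d/2}e^{-z}\leqslant C(M/g_M)\psi(z).
\]

Since $\psi(z)\leqslant e^{K+1}\psi(y_M)$, both probability bounds are summable over $M$. The Borel--Cantelli lemma proves Lemma \ref{lem:upper}.

\begin{lemma}\label{lem:lower}
Suppose that \eqref{series} diverges, and let $t_n=n-[\lambda_{m_0}n]$. There is a constant $A$ such that, for every $K>0$, the following holds almost surely. For infinitely many $n$ there is an integer $s$ with
\[
s\geqslant t_n/4,\qquad h_n\leqslant t_n-s\leqslant Ag_n,\qquad G(s,t_n)\geqslant x_n+K .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:lower}.}
Let $q\geqslant1/\kappa$ be a power of two, and put $\bar x=x_{qM}$, $\bar g=g_{qM}$ and $z=\bar x+K+1$. Every integer $t\in[M/2,M]$ equals $t_n$ for some $n\in[M/2,qM]$. For this $n$, and large $M$, we have $x_n\leqslant\bar x$ and $\bar g/(2q)\leqslant g_n\leqslant\bar g$. So it suffices to find, for infinitely many $M$, integers $s$ and $t\in[M/2,M]$ that satisfy the length conditions and $G(s,t)\geqslant z-1$.

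By condensation,
\begin{equation}\label{div}
\sum_M(M/\bar g)\psi(z)=\infty .
\end{equation}
The terms with $\bar x>3\log M$ have a finite sum, and we discard them. At least one of the following three cases occurs.

\emph{Case 1: the terms of \eqref{div} with $\bar g\leqslant M^{1-2\eta}$ have an infinite sum.}
For such $M$ put $l=\lceil4A_0\bar g\rceil$. Since $z\leqslant4\log M\leqslant4\bar g$ for large $M$, we have $l\geqslant A_0z$. The interval $[M/2,M]$ contains at least $cM/\bar g$ non-overlapping blocks of length $4l$. By Theorem \ref{thm:scan}(b), each block contains a pair $s<t$ with $l\leqslant t-s\leqslant4l$ and $R(s,t)\geqslant z$, with conditional probability at least $c\psi(z)$ given the past.

By L\'evy's conditional Borel--Cantelli lemma, infinitely many blocks contain such a pair. These pairs satisfy the length conditions. They also satisfy $t-s\leqslant t^{1-\eta}$ for large $M$, so \eqref{three} gives $G(s,t)\geqslant z-1$.

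\emph{Case 2: $g_n/n\to0$, and the terms with $\bar g>M^{1-2\eta}$ have an infinite sum.}
Put $l=8\bar g/M^2$. For large $M$, the interval $[1/M,2/M]$ contains at least $cM/\bar g$ non-overlapping blocks of length $4l$. By the Brownian version of Theorem \ref{thm:scan}(b), each block contains $u<v$ with $l\leqslant v-u\leqslant4l$ and $\tilde B(u,v)\geqslant z$, with probability at least $c\psi(z)$. These events are independent over all blocks and all $M$, so infinitely many of them occur.

The points $t=1/u$ and $s=1/v$ lie in $[M/2,M]$ and satisfy $2\bar g\leqslant t-s\leqslant32\bar g$. Their integer parts satisfy the length conditions, and the last line of \eqref{three} gives $G([s],[t])\geqslant z-1$.

\emph{Case 3: $\lim g_n/n>0$.}
Now $\sum_M\psi(z)=\infty$. Use the single block $[1/M,3/M]$, with $l=1/(2M)$. With probability at least $c\psi(z)$, there are $t\in[2M/3,M]$ and $s\in[M/3,M/2]$ with $\tilde B(1/t,1/s)\geqslant z$. The blocks are disjoint when $\log_2M$ is restricted to one parity, and the sum diverges over at least one parity. So infinitely many of these events occur.

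Here $t/3\leqslant s\leqslant3t/4$. Since $t_n\geqslant\kappa n$ and $0<\lim h_n/n<\kappa/4$, the integer parts satisfy the length conditions. Again \eqref{three} gives $G([s],[t])\geqslant z-1$.

In each case $A$ can be chosen independently of $K$. This proves Lemma \ref{lem:lower}.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Banerjee, I., Lei, J. and Mehrotra, S. (2026). Nonparametric multi change point detection for Markov chains via adaptive clustering. arXiv:2607.12369.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

Chan, H. P. and Lai, T. L. (2003). Saddlepoint approximations and nonlinear boundary crossing probabilities of Markov random walks. \emph{Ann. Appl. Probab.} 13, 395--429.

Csisz\'ar, I. and Shields, P. C. (2000). The consistency of the BIC Markov order estimator. \emph{Ann. Statist.} 28, 1601--1619.

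Davis, R. A., Hancock, S. A. and Yao, Y.-C. (2016). On consistency of minimum description length model selection for piecewise autoregressions. \emph{J. Econometrics} 194, 360--368.

Davis, R. A., Lee, T. C. M. and Rodriguez-Yam, G. A. (2006). Structural break estimation for nonstationary time series models. \emph{J. Amer. Statist. Assoc.} 101, 223--239.

Davis, R. A. and Yau, C. Y. (2013). Consistency of minimum description length model selection for piecewise stationary time series models. \emph{Electron. J. Stat.} 7, 381--411.

Ding, J., Xiang, Y., Shen, L. and Tarokh, V. (2017). Multiple change point analysis: fast implementation and strong consistency. \emph{IEEE Trans. Signal Process.} 65, 4495--4510.

Hannan, E. J. and Quinn, B. G. (1979). The determination of the order of an autoregression. \emph{J. Roy. Statist. Soc. Ser. B} 41, 190--195.

Kuelbs, J. and Philipp, W. (1980). Almost sure invariance principles for partial sums of mixing $B$-valued random variables. \emph{Ann. Probab.} 8, 1003--1036.

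McKenzie, E. (1985). Some simple models for discrete variate time series. \emph{Water Resources Bulletin} 21, 645--650.

Ortega, J. and Wschebor, M. (1984). On the increments of the Wiener process. \emph{Z. Wahrsch. Verw. Gebiete} 65, 329--339.

R\'ev\'esz, P. (1982). On the increments of Wiener and related processes. \emph{Ann. Probab.} 10, 613--622.

Rissanen, J. (1989). \emph{Stochastic Complexity in Statistical Inquiry}. World Scientific, Singapore.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1397--1409.

Sheng, D., Liu, C. and Kang, Y. (2024). Change-point analysis for binomial autoregressive model with application to price stability counts. arXiv:2404.13825.

Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. \emph{Ann. Statist.} 23, 255--271.

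Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. \emph{Bernoulli} 6, 191--213.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51, 1586--1610.

Yao, Y.-C. (1988). Estimating the number of change-points via Schwarz' criterion. \emph{Statist. Probab. Lett.} 6, 181--189.

Zheng, C., Eckley, I. A. and Fearnhead, P. (2022). Consistency of a range of penalised cost approaches for detecting multiple changepoints. \emph{Electron. J. Stat.} 16, 4497--4546.
\par\endgroup
\end{document}
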